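\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbf E}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\GapSVP}{\mathrm{GapSVP}}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calT}{\mathcal T}
\newcommand{\calU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Hardness Results for Learning Halfspaces and\\
Polynomial Threshold Functions with Arbitrary Hypotheses}
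\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known $\NP$-hardness results for learning noisy halfspaces prescribe the form of the learner's
hypothesis, for instance a low-degree polynomial threshold function (PTF). We allow the hypothesis
to be any program, with no limit on its running time, and we find the length at which
$\NP$-hardness ends. For examples in $\{0,1\}^n$ and every constant $\eps>0$ we show:
\begin{itemize}
\item It is $\NP$-hard, under randomized reductions, to distinguish the case that a halfspace
is correct on a $1-n^{-\Omega(1)}$ fraction of the examples from the case that no program of
$n^{2-\eps}$ bits is correct on a $\frac12+1/\poly(n)$ fraction. The program may also consult a
table of unlimited size, through $n^{1-\eps}$ bits of lookups per prediction.
\item The same statement for programs of $n^{2+\eps}$ bits would collapse the polynomial hierarchy.
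When the target is a degree-$d$ PTF, the threshold is $n^{d+1}$.
\end{itemize}
Two further results complement these. (i) Given $N$ examples that a halfspace of size $N^\eps$
labels perfectly, it is $\NP$-hard to fit $51\%$ of them with any program of $N^{1-\eps}$ bits.
(ii) A polynomial-time agnostic learner for halfspaces, with no restriction on its hypothesis,
would solve $\GapSVP$ in dimension $\ell$ within a factor $\sqrt{\ell/\log\ell}$ in classical
polynomial time. That problem is $\NP$-hard within $\ell^{1/2-\eps}$.
\end{abstract}

\section{Introduction}

A function $f:\{0,1\}^n\to\{-1,1\}$ is a \emph{degree-$d$ polynomial threshold function} (PTF) if it
is the sign of a polynomial of degree at most $d$. For $d=1$ it is a \emph{halfspace}. The
coefficients can be taken to be integers, and the \emph{size} of $f$ is the number of bits needed
to list the nonzero ones together with their monomials. The \emph{agreement} of a function $h$ with
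a distribution $\calD$ on labeled examples is $\Pr_{(x,b)\sim\calD}[h(x)=b]$.

When some halfspace has agreement $1$, linear programming learns it. In the agnostic model
\cite{Hau92,KSS94} the best halfspace may have agreement only $0.99$, and then no efficient
algorithm is known to reach $0.51$. One would like to explain this by $\NP$-hardness. The existing
explanations of that kind all depend on the shape of the hypothesis, so a learner can escape them by
switching to a deep network, a nearest-neighbor index, or a representation not yet invented.
Diakonikolas, O'Donnell, Servedio and Wu \cite{DOSW11} closed their paper by asking for hardness
with unrestricted hypotheses and with sub-constant error parameters. This paper addresses that
question, using the following notion of hypothesis.

\begin{definition}\label{def:hyp}
Fix a universal oracle machine. A function $h:\{0,1\}^n\to\{-1,1\}$ is an
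\emph{$(s,q)$-hypothesis} if there are a program of at most $s$ bits and a table
$O:\{0,1\}^*\to\{0,1\}$ such that, on every input $x$, the program outputs $h(x)$ after making
adaptive lookups in $O$ of total cost at most $q$. A lookup at an address of length $j$ costs $j+1$.
An \emph{$s$-bit hypothesis} is an $(s,0)$-hypothesis.
\end{definition}

The program sees all of $x$ and may run for any amount of time. The table is arbitrary.

\medskip\noindent{\bf Related Work.}
Weak agnostic learning of halfspaces was shown to be $\NP$-hard for halfspace hypotheses in
\cite{FGKP09,GR09}, and for degree-$2$ PTF hypotheses in \cite{DOSW11}. The latter paper also
treated proper learning of degree-$d$ PTFs, by a reduction from Unique Games. Bhattacharyya, Ghoshal
and Saket \cite{BGS18} extended $\NP$-hardness to functions of constantly many PTFs of constant
degree; see \cite{KS11,FGRW12,GS21} for other target classes. All of these proofs decode a labeling
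from the coefficients of the hypothesis.

Hardness for every efficient hypothesis is known under stronger assumptions. These concern noisy
parities \cite{KKMS08}, random $K$-XOR formulas \cite{Dan16}, or lattice problems with approximation
factors well above the square root of the dimension \cite{FGKP09,KS09,DKMR22,Tie23}. Applebaum,
Barak and Xiao \cite{ABX08} showed that deriving such hardness from $\NP$-hardness by standard
reductions would have major consequences in complexity theory.

The closest earlier result is due to Hirahara \cite{Hir22}. He proved that it is $\NP$-hard to learn
a parity function of size $s$ by arbitrary programs of size $s\cdot n^{1/(\log\log n)^{O(1)}}$. We
take from his work the idea of masking the examples with more randomness than a short program can
store. Hirahara and Nanashima \cite{HN26} gave nearly matching hardness and $\mathrm{coAM}$ bounds
for targets that are general programs, in terms of a different parameter, the advice complexity of
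sampling. We know of no earlier result of this type for halfspaces. Our source of hardness is the
recent theorem of Hair and Sahai \cite{HS26} on the minimum distance of linear codes.

\medskip\noindent{\bf Main Results.}
In this paper ``$\NP$-hard'' refers to randomized polynomial-time many-one reductions from SAT with
error at most $0.01$. A distribution is presented by a circuit that samples it.

\begin{theorem}\label{thm:main}
Fix positive rationals $\alpha,c,\kappa,\eps$ with $\kappa+\eps<1$, and let $d=\lceil\alpha\rceil$.
Given a distribution $\calD$ on $\{0,1\}^n\times\{-1,1\}$, it is $\NP$-hard to distinguish between
the following cases.
\begin{itemize}
\item Some degree-$d$ PTF of size at most $n^\alpha$ has agreement at least $1-n^{-\kappa}$.
\item Every $(n^{\alpha+1-\kappa-\eps},\,n^{1-\kappa-\eps})$-hypothesis has agreement at most
$\frac12+n^{-c}$.
\end{itemize}
For hypotheses that make no lookups, this holds even when $\calD$ is uniform on an explicit list of
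examples.
\end{theorem}

Take $\alpha=1$ and $\kappa$ small. The agreement of a learner's output can be estimated from fresh
examples. So unless $\NP\subseteq\BPP$, no efficient algorithm weakly learns slightly noisy
halfspaces using circuits or networks, of any depth and architecture, that can be written in
$n^{2-\eps}$ bits. The same holds for data structures of any polynomial size that predict after
$n^{1-\eps}$ memory probes. With $\alpha$ small, the hypothesis may exceed the target in size by an
arbitrary polynomial. With $\alpha=d$, the theorem covers degree-$d$ PTF targets and hypotheses of
$n^{d+1-\eps}$ bits.

The second theorem says that the exponent $\alpha+1$ cannot be raised.

\begin{theorem}\label{thm:barrier}
Fix $\alpha>0$ and $\beta>\alpha+1$. Let $\calC_n$ be a class of functions on $\{0,1\}^n$ that has VC
dimension $O(n^\alpha)$ and can be listed by an algorithm given $n$. There is a constant $n_0$ with
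the following property. If it is $\NP$-hard, on distributions with $n\ge n_0$, to distinguish the
case that some $f\in\calC_n$ has agreement at least $0.99$ from the case that every $n^\beta$-bit
hypothesis has agreement at most $0.51$, then $\coNP\subseteq\NP/\poly$.
\end{theorem}

This applies to PTFs of size $n^\alpha$. It also applies, with $\alpha=d$, to all degree-$d$ PTFs.
The lookup exponent in Theorem~\ref{thm:main} is optimal too, since lookups of cost $n+1$ can
implement every function. Thus for halfspaces $\NP$-hardness ends at $s=n^{2\pm o(1)}$ and
$q=n^{1\pm o(1)}$, unless the polynomial hierarchy collapses.

The method also works without noise.

\begin{theorem}\label{thm:occam}
Fix $\eps\in(0,1)$. Given a list of $N$ labeled examples in $\{0,1\}^n$, it is $\NP$-hard to
distinguish the case that a halfspace of size $N^\eps$ is correct on all of them from the case that
no $N^{1-\eps}$-bit hypothesis is correct on more than a $\frac12+N^{-\eps/4}$ fraction.
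\end{theorem}

Any $N$ distinct examples can be memorized in $O(N\log(Nn))$ bits by hashing. So this gap for the
shortest consistent program, which was subpolynomial in \cite{Hir22}, has the best possible exponent
as a function of $N$.

Finally we drop the limit on length. An \emph{agnostic learner for halfspaces} receives $\eps$ and
examples from any distribution on $\{0,1\}^n\times\{-1,1\}$. With probability $0.9$ it outputs a
circuit whose agreement is at least that of the best halfspace minus $\eps$.

\begin{theorem}\label{thm:svp}
Suppose there is an agnostic learner for halfspaces that runs in time $\poly(n,1/\eps)$. Then for
every $\Gamma\ge1$, $\GapSVP_\Gamma$ in dimension $\ell$ has a classical randomized algorithm whose
running time is $e^{O(\ell/\Gamma^2)}$ times a polynomial in the input length. In particular
$\GapSVP_{\sqrt{\ell/\log\ell}}$ is in $\BPP$.
\end{theorem}

The factor $\sqrt{\ell/\log\ell}$ is the one at which $\GapSVP$ is known to enter $\mathrm{coAM}$
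\cite{GG00}, and the factor $\ell^{1/2-\eps}$ is $\NP$-hard \cite{HS26}.

Three limitations should be stated. We do not prove $\NP$-hardness against efficient hypotheses of
every polynomial size; by Theorem~\ref{thm:barrier}, a many-one reduction that did so would have to
use their efficiency. Theorem~\ref{thm:main} is incomparable with \cite{BGS18}, because a PTF with
real coefficients may need more than $n^{2-\eps}$ bits. Theorem~\ref{thm:svp} concerns
inverse-polynomial excess error and says nothing about the case of a nearly perfect halfspace.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:pre} lists the results we rely on, and Section~\ref{sec:overview} explains the
main idea in a simpler setting. Theorems~\ref{thm:main} and~\ref{thm:occam} are proved in
Section~\ref{sec:main}, Theorem~\ref{thm:barrier} in Section~\ref{sec:barrier}, and
Theorem~\ref{thm:svp} in Section~\ref{sec:svp}.

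\medskip\noindent{\bf Notational Preliminaries:}
Let $[m]=\{1,\dots,m\}$. The \emph{weight} of a vector is its number of nonzero entries. For
$t\in\R$, $\|t\|$ is the distance from $t$ to $\Z$. For summable $\mu:\Z^M\to\mathbb C$ we put
$\widehat\mu(\theta)=\sum_z\mu(z)e^{2\pi i\ip\theta z}$. For a random vector $y$, $\widehat y$ is the
transform of its distribution.

\section{Complexity-theoretic preliminaries}\label{sec:pre}

Hair and Sahai prove that the minimum distance of a linear code of block length $m$ is $\NP$-hard to
approximate within $m^{1-\zeta}$ over every field. We need the field $\Q$.

\begin{theorem}[\cite{HS26}]\label{thm:hs}
Fix $\zeta\in(0,1)$. Given a nonzero subspace $C\subseteq\Q^m$ and an integer $t\ge1$, it is
$\NP$-hard to distinguish the YES case, in which some nonzero vector of $C$ has weight at most $t$,
from the NO case, in which all nonzero vectors of $C$ have weight greater than $m^{1-\zeta}t$.
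\end{theorem}

The NO case is impossible if $t\ge m^\zeta$, so we may assume $t<m^\zeta$, and hence $m\ge2$. By
Gaussian elimination we may assume $C=\ker A$ for a given matrix $A\in\Z^{m\times m}$.

\begin{definition}
An instance of $\GapSVP_\Gamma$ is an invertible matrix $B\in\Q^{\ell\times\ell}$. It is a YES
instance if $\|Bz\|_2\le1$ for some nonzero $z\in\Z^\ell$, and a NO instance if $\|Bz\|_2>\Gamma$ for
all nonzero $z\in\Z^\ell$.
\end{definition}

Theorem~\ref{thm:barrier} uses the following fact about statistical zero knowledge.

\begin{theorem}[\cite{SV03,For87}]\label{thm:sd}
Fix constants $0<a<a'<1$ with $a<(a')^2$. There is an Arthur--Merlin protocol which, given two
sampling circuits, accepts with high probability if their outputs have statistical distance at most
$a$, and rejects with high probability if the distance is at least $a'$.
\end{theorem}

\section{Overview of our arguments}\label{sec:overview}

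An arbitrary program has no coefficients to decode, so a dictator test is of no use to us. We count
programs instead. The idea is easiest to see over $\mathbb F_2$, with a parity as the target. Nothing
in this section is needed for the proofs.

Let $C=\ker A\subseteq\mathbb F_2^M$ and let $y=A^{\top}z+e$. Here $z$ is uniform, and $e$ is zero
except that each coordinate is randomized with probability $p$. This combination of a dual codeword
and sparse noise appears in the encryption schemes of \cite{Ale03,BIOW20}, and its first term plays
the role of folding in \cite{KS11,DOSW11}. Fix a direction $v$ and a \emph{pad} $u$. The example with
label $b\in\mathbb F_2$ is
\[ x=u+y+bv. \]
Suppose $w\in C$ is sparse and $\ip wv=1$. Then $b=\ip wx+\ip wu$ unless the noise meets the support
of $w$. This predictor needs just one bit of information about the pad.

Now suppose that $C$ has distance $D$. Then every nontrivial Fourier coefficient of $y$ is at most
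$e^{-pD}$. The advantage of a fixed function $h$, viewed as a function of $u$, is a convolution of
$h$ with a kernel whose Fourier coefficients are that small. By Parseval's identity, $h$ has
noticeable advantage for only an $e^{-\Omega(pD)}$ fraction of the pads. (This is the familiar
calculation for small-bias masks; see \cite{DS05}.) Hence, for a random pad, every successful program
needs $\Omega(pD)$ bits. With $Q$ independent pads the two costs become about $Q$ and $QpD$.

\medskip\noindent{\bf Overview of the proof of Theorem~\ref{thm:main}.}
A halfspace cannot reduce modulo $2$, so we must work over $\Z$. This raises three difficulties.

First, a rational code of large distance may contain vectors that are extremely close to sparse, and
it may have sparse codewords modulo a prime. We defeat both by adding noise at two very different
scales. The numbers involved have polynomially many bits, which would ruin the exponent once the
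examples are written in binary. We therefore pass to a tensor power of the code. This keeps the
exponent of the gap and makes the bit length a small power of the block length.

Second, integer noise of bounded magnitude always has large Fourier coefficients near $0$. We show
that all such frequencies are almost orthogonal to $v$. Their total contribution then has small
$\ell_1$ norm, so it is harmless for every pad.

Third, a program could memorize a few of the pads and gain an inverse-polynomial advantage. We
prevent this by masking each example with a sum of several pads.

\medskip\noindent{\bf Overview of the proofs of Theorems~\ref{thm:barrier} and~\ref{thm:svp}.}
A program of length $n^\beta$ has room for $O(n^\alpha)$ examples, enough to learn the target by
exhaustive search. If it also has room for the input of the reduction, it can make the Bayes-optimal
prediction, and the reduction yields a statistical zero-knowledge proof, in the spirit of
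\cite{ABX08}. If it does not, the examples are a compression of the input, which is ruled out by the
method of \cite{FS11,Dru15,Del16}. For Theorem~\ref{thm:svp} we replace sparse noise by Gaussian
noise modulo a lattice. In the NO case this hides the label statistically, so no pad is needed.

\section{Hardness of learning with arbitrary short hypotheses: Proof of Theorems~\ref{thm:main}
and~\ref{thm:occam}}\label{sec:main}

Fix a constant $\zeta\in(0,\frac14)$ and an instance $A$ of Theorem~\ref{thm:hs}. Let $\ell\ge m$ be
an integer, polynomial in the input length, such that all minors of $A$ have absolute value at most
$H:=2^\ell$. We are free to take $\ell$ larger than any given constant, and asymptotic notation
refers to $\ell\to\infty$. Let $k$ be the least integer with $m^k\ge\ell^{4/\zeta}$, and set
\[
M=m^k,\qquad D=M^{1-\zeta},\qquad L=\ell^3,\qquad G=2m^2H^2 .
\]
Then $M=\poly(\ell)$, $k=O(\log\ell)$ and $L\le M^\zeta/\ell$.

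\subsection{Tensoring the code}

Index the coordinates of $\R^M$ by $[m]^k$. For $j\in[k]$, let $A_j$ be the $M\times M$ matrix that
applies $A$ to every line parallel to the $j$th axis. Let
$v_0=(1,2H,\dots,(2H)^{m-1})$.

\begin{lemma}\label{lem:yes}
In the YES case there is $w\in\Z^M$ of weight at most $M^\zeta$ such that $\|w\|_\infty\le H^k$,
$A_jw=0$ for all $j$, and $\ip w{v_0^{\otimes k}}\ge1$.
\end{lemma}

\begin{proof}
Take a nonzero vector of least weight in $\ker A$. By Cramer's rule it has a multiple $w_0$ whose
nonzero entries are minors of $A$, up to sign. In $\ip{w_0}{v_0}$ the last nonzero term exceeds all
the earlier ones together in absolute value. So this integer is nonzero, and after a change of sign
it is at least $1$. Put $w=w_0^{\otimes k}$.
\end{proof}

The next lemma is a robust form of the fact that minimum distance is multiplicative under tensor
products.

\begin{lemma}\label{lem:robust}
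In the NO case, let $\theta\in\R^M$ and $\eta>0$ satisfy $\|A_j\theta\|_\infty\le\eta$ for all $j$,
and $\|\theta\|_\infty\ge G^k\eta$. Then more than $D$ entries of $\theta$ have absolute value at
least $\eta$.
\end{lemma}

\begin{proof}
We start with one line. Let $a\in\R^m$ and $\eta'>0$ satisfy $\|Aa\|_\infty\le\eta'$, and let
$I=\{i:|a_i|\ge\eta'\}$. Suppose $|I|\le m^{1-\zeta}$. The columns of $A$ indexed by $I$ are then
linearly independent, so they contain an invertible $|I|\times|I|$ submatrix. Its determinant is a
nonzero integer, so the entries of its inverse are at most $H$ in absolute value. Since
$\|A_Ia_I\|_\infty\le(1+mH)\eta'$, we get $\|a\|_\infty\le mH(1+mH)\eta'<G\eta'$. In other words, if
$\|a\|_\infty\ge G\eta'$ then $|I|>m^{1-\zeta}$.

Now take an entry of $\theta$ of absolute value at least $G^k\eta$. Apply the above, with
$\eta'=G^{k-1}\eta$, to the line through it in direction $1$. This gives more than $m^{1-\zeta}$
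entries of absolute value at least $G^{k-1}\eta$, with distinct first indices. Apply it next, with
$\eta'=G^{k-2}\eta$, to the line in direction $2$ through each of them, and so on. The lines used in
any one round are disjoint. After $k$ rounds we have more than $m^{(1-\zeta)k}=D$ entries of absolute
value at least $\eta$.
\end{proof}

\subsection{The Shift Test}

The test has two parameters: a noise rate $p\le1$, which is a power of two, and an advantage
$\gamma\in(0,1)$. Both are at least $1/\poly(M)$. Define, in this order,
\[
\tau=(\gamma/44)^2,\qquad J_1\ge2mH,\qquad v=(M^2H^kJ_1+1)\,v_0^{\otimes k},\qquad
J_2\ge\|v\|_1G^k/\tau,
\]
where $J_1$ and $J_2$ are the least powers of two that satisfy their inequalities. Let $\calU_J$ be
the distribution of a sum of $M$ independent uniform elements of $\{0,\dots,J-1\}$. Summing a
geometric series gives
\begin{equation}\label{eq:U}
|\widehat{\calU_J}(t)|\le(2J\|t\|)^{-M}\le2^{-M}\qquad\text{whenever }\|t\|\ge1/J .
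\end{equation}

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\begin{center}\textbf{$\calT$: Shift Test with pad $u\in\Z^M$}\end{center}
{\bf Input:} A function $h$ on $\Z^M$. All random choices below are independent.
\begin{enumerate}
\item Draw each entry of $g\in\Z^M$ from $\calU_{J_1}$.
\item Draw each entry of $e\in\Z^M$ from $\calU_{J_2}$ with probability $p$, and set it to $0$
otherwise.
\item Draw each entry of $z_1,\dots,z_k\in\Z^M$ from $\calU_{J_2}$.
\item Put $y=g+e+\sum_{j=1}^kA_j^{\top}z_j$, and choose $b\in\{-1,1\}$ uniformly.
\item Accept if $h(u+y+bv)=b$.
\end{enumerate}}}
\end{center}

We have $\log J_2=O(km\ell)=O(\ell^2\log\ell)$. So the test can be sampled exactly in polynomial
time, and for large $\ell$ it always holds that
\begin{equation}\label{eq:range}
\|y+bv\|_\infty\le2^{L/2}.
\end{equation}
For $h:\Z^M\to[-1,1]$ we write $\Adv(h,u)=\E[b\cdot h(u+y+bv)]$.

\begin{lemma}[Completeness]\label{lem:complete}
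In the YES case, for every pad $u$, the halfspace $x\mapsto\sign(\ip wx-\ip wu)$ is accepted with
probability at least $1-pM^\zeta$.
\end{lemma}

\begin{proof}
With at least this probability $e$ vanishes on the support of $w$. Since $A_jw=0$, the linear form
then equals $\ip wg+b\ip wv$. Moreover $|\ip wg|\le MH^k\cdot MJ_1<\ip wv$.
\end{proof}

For soundness we first locate the large Fourier coefficients of the noise. Put $\delta=e^{-pD/2}$,
and note that $\delta\ge2^{-M}$.

\begin{lemma}\label{lem:bias}
In the NO case, if $|\widehat y(\theta)|>\delta$ then $\|\ip\theta v\|\le\tau$.
\end{lemma}

\begin{proof}
By periodicity we may assume $\theta\in[-\frac12,\frac12]^M$. By independence,
\[
\widehat y(\theta)=\prod_i\widehat{\calU_{J_1}}(\theta_i)\cdot
\prod_i\bigl(1-p+p\,\widehat{\calU_{J_2}}(\theta_i)\bigr)\cdot
\prod_{j,i}\widehat{\calU_{J_2}}\bigl((A_j\theta)_i\bigr),
\]
and every factor has modulus at most $1$. The first product and \eqref{eq:U} give
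$\|\theta\|_\infty<1/J_1$. Hence $\|A_j\theta\|_\infty\le mH/J_1\le\frac12$, so the distance from an
entry of $A_j\theta$ to $\Z$ is its absolute value. The third product then gives
$\|A_j\theta\|_\infty<1/J_2$ for all $j$.

In the second product, each $i$ with $|\theta_i|\ge1/J_2$ contributes a factor of modulus at most
$1-p/2$. So there are fewer than $D$ such $i$. Lemma~\ref{lem:robust} with $\eta=1/J_2$ now shows
that $\|\theta\|_\infty<G^k/J_2$. Therefore $|\ip\theta v|\le\|v\|_1G^k/J_2\le\tau$.
\end{proof}

To handle lookups we state soundness for families of functions. Let $\mathcal F$ be a finite indexed
family of functions $\Z^M\to[-1,1]$. Call $u$ \emph{bad for $\mathcal F$} if the sum $h$ of some
subfamily takes values in $[-1,1]$ and has $|\Adv(h,u)|>\gamma/2$. The subfamily may depend on $u$.

\begin{lemma}[Soundness]\label{lem:sound}
In the NO case, let $U\subseteq\Z^M$ be any translate of $\{0,\dots,2^L-1\}^M$. The fraction of
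$u\in U$ that are bad for $\mathcal F$ is at most $32|\mathcal F|^2e^{-pD}/\gamma^2$.
\end{lemma}

\begin{proof}
Let $U^+$ be the set of integer points within $\ell_\infty$ distance $2^{L/2}$ of $U$. Then
$|U^+|\le(1+2^{1-L/2})^M|U|\le2|U|$. By \eqref{eq:range}, setting all members of $\mathcal F$ to zero
outside $U^+$ does not change $\Adv(h,u)$ for $u\in U$. So we may assume that they vanish there.

For summable $\nu$ write $(T_\nu h)(u)=\sum_z\nu(z)h(u+z)$. Let $P_j$ be the distribution of $y+jv$,
and let $\mu=\frac12(P_1-P_{-1})$. Then
\[
\Adv(h,u)=(T_\mu h)(u),\qquad\widehat\mu(\theta)=\widehat y(\theta)\cdot i\sin(2\pi\ip\theta v).
\]
Fact~\ref{fact:wiener} provides a function $\phi:\R/\Z\to[0,1]$ that equals $1$ when $\|t\|\le\tau$,
and an expansion $i\sin(2\pi t)\phi(t)=\sum_jc_je^{2\pi ijt}$ with
$\sum_j|c_j|\le11\sqrt\tau=\gamma/4$. Put $\mu_0=\sum_jc_jP_j$ and $\mu_1=\mu-\mu_0$. Then
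$\|\mu_0\|_1\le\gamma/4$, and
\[
\widehat{\mu_1}(\theta)=\widehat y(\theta)\cdot i\sin(2\pi\ip\theta v)\cdot
\bigl(1-\phi(\ip\theta v)\bigr).
\]
By Lemma~\ref{lem:bias} the last factor is zero whenever $|\widehat y(\theta)|>\delta$. Hence
$|\widehat{\mu_1}|\le\delta$ everywhere. By Plancherel's theorem, each $f\in\mathcal F$ satisfies
$\|T_{\mu_1}f\|_2\le\delta\|f\|_2\le\delta\sqrt{2|U|}$. So the function
$\Phi=\sum_{f\in\mathcal F}|T_{\mu_1}f|$ has $\|\Phi\|_2^2\le2|\mathcal F|^2\delta^2|U|$.

Suppose $u\in U$ is bad, as witnessed by $h$. Since $|h|\le1$ we have
$|(T_{\mu_0}h)(u)|\le\gamma/4$, and therefore $\Phi(u)\ge|(T_{\mu_1}h)(u)|>\gamma/4$. The number of
such $u$ is at most $16\|\Phi\|_2^2/\gamma^2$, which is the stated bound.
\end{proof}

\subsection{Hardness reduction from Minimum Distance}

We now prove Theorem~\ref{thm:main}. Choose
\[
\zeta=\min\Bigl\{\frac\alpha4,\frac\eps{\alpha+7}\Bigr\},\qquad
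r=\Bigl\lceil\frac{2c+1}\zeta\Bigr\rceil,\qquad Q=\lceil M^{\alpha-2\zeta}\rceil,\qquad
n=2LM+rdM .
\]
Let $\gamma=n^{-c}$, and let $p$ be the largest power of two that is at most $n^{-\kappa}M^{-\zeta}$.
For large $\ell$ we have $M\le n\le M^{1+\zeta}$, and so $M\ge n^{1-\zeta}$. Since $Q\le M^d$, we can
identify $[Q]$ with a subset of $[M]^d$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\begin{center}\textbf{Reduction from Minimum Distance}\end{center}
{\bf Input:} The matrix $A$.

\smallskip
For each $j\in[r]$ and $i\in[Q]$, choose an independent uniform vector
$S_j(i)\in\{0,\dots,2^L-1\}^M$. Output a circuit that contains these vectors and samples as follows.
\begin{enumerate}
\item Choose $a=(a_1,\dots,a_r)\in[Q]^r$ uniformly, and let $u(a)=\sum_jS_j(a_j)$.
\item Draw $y$ and $b$ as in $\calT$, and let $x=u(a)+y+bv$.
\item Write each of the $M$ integers $x_i+2^L$ with $2L$ binary digits. Write each
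$a_j\in[M]^d$ as $d$ unit vectors in $\{0,1\}^M$.
\item Output these $n$ bits with the label $b$.
\end{enumerate}}}
\end{center}

By \eqref{eq:range} the integers in step 3 lie in $[0,2^{2L})$. The reduction takes polynomial time.

\begin{lemma}[Completeness]\label{lem:redc}
In the YES case, some degree-$d$ PTF of size at most $n^\alpha$ has agreement at least
$1-n^{-\kappa}$.
\end{lemma}

\begin{proof}
Take the sign of
\[
\ip wx-\sum_{j\in[r]}\sum_{i\in[Q]}\ip w{S_j(i)}\cdot\mathbf 1[a_j=i].
\]
The first term is affine in the bits of the example, and each indicator is a product of $d$ bits. The
expression equals $\ip wx-\ip w{u(a)}$, so by Lemma~\ref{lem:complete} the agreement is at least
$1-pM^\zeta\ge1-n^{-\kappa}$. There are at most $2LM^\zeta+rQ+1$ monomials, and each takes $O(L)$
bits to write with its coefficient. The size is therefore $O(M^{3\zeta}+M^{\alpha-\zeta})$, which is
at most $n^\alpha$ because $\alpha\ge4\zeta$.
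\end{proof}

\begin{lemma}[Soundness]\label{lem:reds}
Let $s=n^{\alpha+1-\kappa-\eps}$ and $q=n^{1-\kappa-\eps}$. In the NO case, with probability $1-o(1)$
over the vectors $S_j(i)$, every $(s,q)$-hypothesis has agreement at most $\frac12+\frac\gamma2$.
\end{lemma}

\begin{proof}
Fix a program $\Pi$. A \emph{transcript} is a sequence of address--answer pairs of total cost at
most $q$. There are $2^{2j-1}$ sequences of cost exactly $j\ge1$, so there are at most $4^q$
transcripts. For $a\in[Q]^r$ and a transcript $\pi$, define $h_{a,\pi}$ on $\Z^M$ as follows. Run
$\Pi$ on the encoding of $(x,a)$, answering its lookups according to $\pi$. If it makes exactly the
lookups in $\pi$ and then outputs $\pm1$, let $h_{a,\pi}(x)$ be that output. In all other cases,
including when $x$ has no encoding, let $h_{a,\pi}(x)=0$. The family
$\mathcal F_a=(h_{a,\pi})_\pi$ does not depend on the pads. Call $a$ \emph{bad} if $u(a)$ is bad for
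$\mathcal F_a$.

Suppose that $\Pi$, with some table $O$, is an $(s,q)$-hypothesis $h$ whose agreement exceeds
$\frac12+\frac\gamma2$. For each $a$, the function $h(\cdot,a)$, extended by zero, is the sum of the
$h_{a,\pi}$ over the transcripts consistent with $O$. Also
$\E_a[\Adv(h(\cdot,a),u(a))]>\gamma$. So more than a $\gamma/2$ fraction of the tuples $a$ are bad.
The set of bad tuples lies in the product of its $r$ projections. Hence for some $j$ the $j$th
projection has at least
\[ K=\lceil(\gamma/2)^{1/r}Q\rceil \]
elements. This conclusion no longer mentions $O$.

We bound its probability. Fix $j$, and fix $S_{j'}$ for all $j'\ne j$. The event that $i$ belongs to
the $j$th projection now depends only on $S_j(i)$, so these events are independent for $i\in[Q]$. For
each of the $Q^{r-1}$ tuples with $a_j=i$, the pad $u(a)$ is uniform on a translate of
$\{0,\dots,2^L-1\}^M$. By Lemma~\ref{lem:sound}, each event has probability at most
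$Q^{r-1}\cdot32\cdot16^qe^{-pD}/\gamma^2$. Summing over $j$ and over the at most $Q^K$ subsets of
size $K$, the probability that $\Pi$ succeeds with some table is at most
\begin{equation}\label{eq:tail}
r\,\bigl(32\,Q^r\,16^q\,e^{-pD}/\gamma^2\bigr)^K .
\end{equation}

It remains to compare exponents. We have $\gamma/2\ge M^{-(2c+1)}$, so
$(\gamma/2)^{1/r}\ge M^{-\zeta}$. Thus
\[
pD\ge\tfrac12n^{-\kappa}M^{1-2\zeta}\ge\tfrac12n^{1-\kappa-3\zeta},\qquad
K\ge M^{\alpha-3\zeta}\ge n^{\alpha-(\alpha+3)\zeta}.
\]
Since $(\alpha+7)\zeta\le\eps<1-\kappa$, it follows that $q+\log n=o(pD)$ and $s=o(pDK)$. Also
$Q^r/\gamma^2=\poly(n)$. So \eqref{eq:tail} is at most $2^{-pDK}$ for large $\ell$. A union bound
over the fewer than $2^{s+1}$ programs completes the proof.
\end{proof}

Lemmas~\ref{lem:redc} and~\ref{lem:reds} prove Theorem~\ref{thm:main} for sampling circuits. To obtain
an explicit list, run the reduction with $\kappa+\eps/2$ and $\eps/2$ in place of $\kappa$ and
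$\eps$, and output $\lceil n^{\alpha+2c+3}\rceil$ independent examples. By Hoeffding's inequality and
a union bound, with probability $1-o(1)$ the agreement of the target changes by at most
$n^{-\kappa}/2$, and that of every $s$-bit hypothesis changes by at most $\gamma/2$. \qed

\subsection{Removing the noise}

We now prove Theorem~\ref{thm:occam}. Let $\zeta=\eps/8$, $N=\lceil\sqrt M\rceil$ and
$\gamma=N^{-\eps/4}$. Let $p$ be the largest power of two that is at most $M^{-1/2}$. Choose a single
uniform pad $u\in\{0,\dots,2^L-1\}^M$, and make $N$ independent draws $(y^{(i)},b^{(i)})$ as in
$\calT$. The $i$th example consists of $x^{(i)}=u+y^{(i)}+b^{(i)}v$, written in binary as before,
followed by the $i$th unit vector of $\{0,1\}^N$. Its label is $b^{(i)}$.

In the YES case, the halfspace of Lemma~\ref{lem:complete} errs on at most $NpM^\zeta\le2M^\zeta$
examples in expectation. By Markov's inequality it errs on at most $M^{2\zeta}$ of them with
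probability $1-o(1)$. Each error can be corrected by a weight of $O(L)$ bits on the coordinate that
belongs to that example alone. The resulting halfspace is correct on all examples. Its size is
$O(L^2M^\zeta+LM^{2\zeta})\le M^{4\zeta}\le N^\eps$.

In the NO case, fix a hypothesis $h(x,i)$, extend it by zero to vectors $x$ with no encoding, and let
$\bar h=\frac1N\sum_ih(\cdot,i)$. Apply Lemma~\ref{lem:sound} to the family $\{\bar h\}$. It gives
$|\Adv(\bar h,u)|\le\gamma/2$, except with probability $32e^{-pD}/\gamma^2$, where
$pD=\Omega(N^{1-\eps/4})$. Given $u$, the quantity $\frac1N\sum_ib^{(i)}h(x^{(i)},i)$ is an average of
independent signs, and its mean is $\Adv(\bar h,u)$. It exceeds its mean by $\gamma/2$ with
probability at most $e^{-N\gamma^2/8}=e^{-N^{1-\eps/2}/8}$. Both failure probabilities are
$o(2^{-N^{1-\eps}})$. So with probability $1-o(1)$, every $N^{1-\eps}$-bit hypothesis is correct on at
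most a $\frac12+\frac\gamma2$ fraction of the examples. \qed

\section{The exponent is optimal: Proof of Theorem~\ref{thm:barrier}}\label{sec:barrier}

By Sauer's lemma $|\calC_n|\le2^{O(n^{\alpha+1})}$, and a member of $\calC_n$ is specified by its
position in the list. Choose $n_0$ so that all members of $\calC_n$ are $n^\beta$-bit hypotheses when
$n\ge n_0$. Assume that the reduction in the theorem exists. We construct an Arthur--Merlin protocol,
with polynomial advice, for the unsatisfiability of formulas of length $\ell$. We may assume that
$\ell$ is large.

\subsection{Two pairs of distributions}

The \emph{experiment on} a set $X$ of formulas runs the reduction on their disjunction and obtains a
distribution $\calD$ in some dimension $n$. It then produces a record $W$, consisting of $n$ and
$O(n^\alpha)$ examples from $\calD$, and one further example $(x,b)$. By Fact~\ref{fact:vc}, the
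number of examples can be chosen so that, with probability $0.99$, the agreement of every
$f\in\calC_n$ on $W$ is within $0.01$ of its agreement with $\calD$. Let $f_W$ be the first member of
$\calC_n$ with the largest agreement on $W$.

Let $T=\ell^C$. Call $n$ \emph{large} if $n^\beta\ge T\ell^2$, and \emph{small} otherwise. If $n$ is
small then $W$ has $O((T\ell^2)^{(\alpha+1)/\beta})$ bits. Since $\beta>\alpha+1$, we can fix the
constant $C$ so that this is $o(T)$. Let $W^\circ$ equal $W$ if $n$ is small, and $\bot$ otherwise.

Let $Y$ be a set of $T-1$ unsatisfiable formulas of length $\ell$, let $\varphi\notin Y$ be another
formula of that length, and let $X$ be a uniformly random subset of $Y$. Consider two pairs of
distributions. Each can be sampled in time $\poly(\ell)$.
\begin{enumerate}
\item The triples $(W,x,b)$ and $(W,x,-b)$ in the experiment on $X\cup\{\varphi\}$, each replaced by
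$\bot$ when $n$ is small.
\item The value $W^\circ$ in the experiment on $X\cup\{\varphi\}$, and the value $W^\circ$ in the
experiment on $X$.
\end{enumerate}
Let $\Delta_1$ and $\Delta_2$ be the statistical distances within these pairs.

\begin{lemma}\label{lem:far}
If $\varphi$ is satisfiable then $\max(\Delta_1,\Delta_2)\ge0.4$.
\end{lemma}

\begin{proof}
In the experiment on $X\cup\{\varphi\}$, with probability at least $0.98$ the function $f_W$ has
agreement at least $0.98$ on $W$ and at least $0.97$ with $\calD$. Hence $\Pr[f_W(x)\ne b]\le0.05$.

Suppose $n$ is large with probability at least $\frac12$. Consider the event that the outcome is a
triple whose last entry equals $f_W(x)$. It has probability at least $0.45$ under the first
distribution of pair 1, and at most $0.05$ under the second.

Otherwise, consider the event that $W^\circ\ne\bot$ and $f_W$ has agreement at least $0.98$ on $W$.
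It has probability at least $0.48$ in the experiment on $X\cup\{\varphi\}$. It has probability at
most $0.02$ in the experiment on $X$, because the disjunction of $X$ is unsatisfiable and members of
$\calC_n$ are $n^\beta$-bit hypotheses.
\end{proof}

\begin{lemma}\label{lem:close}
If $\varphi$ is unsatisfiable then $\Delta_1\le0.03$.
\end{lemma}

\begin{proof}
Let $h_W(x)$ be the more likely value of $b$ given $(W,x)$ in the experiment on $X\cup\{\varphi\}$,
where the probability includes the choice of $X$. Use the value $1$ in case of a tie or of an
impossible pair. Then
\[ \Delta_1=\E\bigl[\mathbf 1[n\text{ is large}]\cdot b\,h_W(x)\bigr]. \]
A program that contains $Y$, $\varphi$ and $W$ can compute $h_W$ by going through all the coin tosses
of the experiment. It has $O(T\ell+n^{\alpha+1})$ bits, which is at most $n^\beta$ when $n$ is large.
So if the reduction does not err and $n$ is large, then $\E_{(x,b)\sim\calD}[b\,h_W(x)]\le0.02$ for
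every $W$. The reduction errs with probability at most $0.01$.
\end{proof}

\subsection{The advice and the protocol}

Say that $Y$ \emph{covers} $\varphi$ if $\Delta_2\le0.02$. The next lemma follows Dell's version
\cite{Del16} of an argument of Drucker \cite{Dru15}.

\begin{lemma}\label{lem:cover}
There are $O(T\ell)$ sets $Y$ as above such that, with fewer than $T$ exceptions, every unsatisfiable
formula of length $\ell$ belongs to one of them or is covered by one of them.
\end{lemma}

\begin{proof}
Let $Z$ be a set of $T$ unsatisfiable formulas of length $\ell$, and run the experiment on a
uniformly random subset of $Z$. The $T$ membership bits are independent, and $W^\circ$ has entropy
$o(T)$. So for some $\varphi\in Z$, the mutual information between its membership bit and $W^\circ$
is $o(1)$. By Fact~\ref{fact:pinsker}, $Z\setminus\{\varphi\}$ covers $\varphi$.

Now let $V$ be a set of at least $T$ such formulas. By averaging over its subsets $Z$, some
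$Y\subseteq V$ covers at least $\binom{|V|}T/\binom{|V|}{T-1}=(|V|-T+1)/T$ other members of $V$.
Deleting these and the members of $Y$ removes at least a $1/T$ fraction of $V$. Starting from all
unsatisfiable formulas of length $\ell$, fewer than $T$ remain after $O(T\ell)$ rounds.
\end{proof}

The advice consists of these sets and the exceptions. If $\varphi$ occurs in the advice, Arthur
accepts. Otherwise Merlin names one of the sets $Y$. The players form the product of the two first
distributions and the product of the two second distributions, and run the protocol of
Theorem~\ref{thm:sd} on them with $a=0.05$ and $a'=0.4$. The distance between the products lies
between $\max(\Delta_1,\Delta_2)$ and $\Delta_1+\Delta_2$. If $\varphi$ is unsatisfiable, it is at
most $0.05$ for some $Y$, by Lemmas~\ref{lem:close} and~\ref{lem:cover}. If $\varphi$ is satisfiable,
it is at least $0.4$ for every $Y$, by Lemma~\ref{lem:far}. Thus
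$\coNP\subseteq\mathrm{AM}/\poly=\NP/\poly$. \qed

\section{Hardness with hypotheses of any size: Proof of Theorem~\ref{thm:svp}}\label{sec:svp}

As in \cite{FGKP09,KS09}, we relate a lattice decryption rule to threshold functions. The difference
is that the examples are generated directly from the worst-case instance. Their labels are hidden by
the smoothing property of \cite{Ban93,MR07}.

Let $B$ be an instance of $\GapSVP_\Gamma$, and put $\sigma=\sqrt\ell/\Gamma$ and
$\rho=e^{-\pi\sigma^2}$. Using the entries of $B^{-1}$, choose $L$, polynomial in the input length,
so that $\|z\|_12^{-L}\le\rho/100$ whenever $\|Bz\|_2\le1$. Let $n=\ell L$ and $\xi=\rho/(10n)$. If
$2^{-\ell}>\xi/100$, we solve the instance exactly. This takes $2^{O(\ell)}=\poly(1/\xi)$ times a
polynomial in the input length \cite{AKS01}. So assume $2^{-\ell}\le\xi/100$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\begin{center}\textbf{Reduction from $\GapSVP$}\end{center}
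{\bf Input:} The basis $B$.
\begin{enumerate}
\item Choose $b\in\{-1,1\}$ uniformly.
\item If $b=-1$, choose $x\in[0,1)^\ell$ uniformly. If $b=1$, draw $g\in\R^\ell$ with density
proportional to $e^{-\pi\|g\|_2^2/\sigma^2}$ and let $x=B^{\top}g\bmod1$.
\item Output the first $L$ binary digits $x_{i1},\dots,x_{iL}$ of each $x_i$, with the label $b$.
\end{enumerate}}}
\end{center}

For every $z\in\Z^\ell$ we have
\begin{equation}\label{eq:gauss}
\E\bigl[e^{2\pi i\ip zx}\mid b=1\bigr]=e^{-\pi\sigma^2\|Bz\|_2^2}.
\end{equation}

\begin{lemma}[Completeness]
For a YES instance, some halfspace on $\{0,1\}^n$ has agreement at least $\frac12+\xi$.
\end{lemma}

\begin{proof}
Let $z\ne0$ satisfy $\|Bz\|_2\le1$. By \eqref{eq:gauss}, $\E[b\cos(2\pi\ip zx)]\ge\rho/2$. Let
$\lambda=\sum_{i,j}\omega_{ij}x_{ij}$, where $\omega_{ij}\in[0,1)$ is the fractional part of
$z_i2^{-j}$. Then $0\le\lambda<n$ and $\|\lambda-\ip zx\|\le\rho/100$. Hence
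$\E[b\cos(2\pi\lambda)]\ge0.4\rho$. Now
\[
\cos(2\pi\lambda)=1-\int_0^n2\pi\sin(2\pi t)\,\mathbf 1[\lambda\ge t]\,dt,\qquad
\int_0^n|2\pi\sin(2\pi t)|\,dt=4n .
\]
Since $\E[b]=0$, some $t$ has $|\E[b\,\mathbf 1[\lambda\ge t]]|\ge0.4\rho/(4n)=\xi$. The halfspace
$\lambda\ge t$ or its complement has the required agreement.
\end{proof}

\begin{lemma}[Soundness]
For a NO instance, every function on $\{0,1\}^n$ has agreement at most $\frac12+\xi/100$.
\end{lemma}

\begin{proof}
All nonzero vectors of $\sigma B\Z^\ell$ are longer than $\sqrt\ell$. By Fact~\ref{fact:ban}, the
quantities \eqref{eq:gauss} with $z\ne0$ sum to at most $2^{-\ell}$. So the density of $x$ given
$b=1$ is everywhere within $2^{-\ell}$ of $1$.
\end{proof}

Using Gaussians of finite precision, we can sample within statistical distance $\xi/100$ of this
distribution in polynomial time. This changes every agreement by at most $\xi/100$. Run the learner
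on the sampled distribution with $\eps=\xi/4$. Estimate the agreement of its output to within $\xi/8$
from $O(1/\xi^2)$ fresh examples, and answer YES if the estimate exceeds $\frac12+\frac\xi2$. By the
two lemmas, the answer is correct with probability at least $2/3$. The time is polynomial in the
input length and in $1/\rho=e^{\pi\ell/\Gamma^2}$. \qed

\section{Conclusion}

The $\NP$-hardness of learning noisy halfspaces does not depend on the algebraic form of the
hypothesis. It holds for all programs of up to $n^{2-\eps}$ bits, with inverse-polynomial noise and
advantage. For programs with unlimited running time it cannot go past $n^{2+\eps}$ bits unless the
polynomial hierarchy collapses.

The main remaining question is whether $\NP\not\subseteq\BPP$ rules out \emph{efficient} hypotheses of
every polynomial size. Two smaller questions also seem worthwhile. At noise rate $n^{-\kappa}$ we
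exclude programs of about $n^{2-\kappa}$ bits, and we do not know whether the loss of $n^\kappa$ is
necessary. We also do not know whether Theorem~\ref{thm:main} has a noise-free analogue for
intersections of two halfspaces.

\appendix
\section*{Appendix}
\section{Analytic and probabilistic facts}

The first fact is a quantitative form of a classical lemma of Wiener.

\begin{fact}\label{fact:wiener}
For $0<\tau\le\frac14$ there is a function $\phi:\R/\Z\to[0,1]$, equal to $1$ when $\|t\|\le\tau$,
such that $i\sin(2\pi t)\phi(t)=\sum_{j\in\Z}c_je^{2\pi ijt}$ with $\sum_j|c_j|\le11\sqrt\tau$.
\end{fact}

\begin{proof}
Let $\phi$ be $1$ for $\|t\|\le\tau$, $0$ for $\|t\|\ge2\tau$, and linear in between. The function
$\psi(t)=i\sin(2\pi t)\phi(t)$ is odd, so $c_0=0$. It is Lipschitz, with
$|\psi'|\le2\pi+4\pi\tau/\tau=6\pi$, and it vanishes outside a set of measure $4\tau$. So
$\|\psi'\|_2\le12\pi\sqrt\tau$. By Cauchy--Schwarz and Parseval,
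\[
\sum_{j\ne0}|c_j|\le\Bigl(\sum_{j\ne0}\frac1{(2\pi j)^2}\Bigr)^{1/2}\|\psi'\|_2
\le\frac{12\pi\sqrt\tau}{\sqrt{12}}<11\sqrt\tau .\qedhere
\]
\end{proof}

\begin{fact}[uniform convergence; see \cite{AB99}]\label{fact:vc}
For a class of VC dimension $V$ and any distribution, $O(V+1)$ examples suffice so that, with
probability $0.99$, every member has empirical agreement within $0.01$ of its true agreement.
\end{fact}

\begin{fact}[Pinsker's inequality]\label{fact:pinsker}
If a uniform bit has mutual information $I$, in nats, with a random variable $W$, then the two
conditional distributions of $W$ have statistical distance at most $\sqrt{2I}$.
\end{fact}

\begin{fact}[\cite{Ban93}; see {\cite[Lemma 3.2]{MR07}}]\label{fact:ban}
If all nonzero vectors of a full-rank lattice $\Lambda\subseteq\R^\ell$ are longer than $\sqrt\ell$,
then $\sum_{z\in\Lambda\setminus\{0\}}e^{-\pi\|z\|_2^2}\le2^{-\ell}$.
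\end{fact}

\end{document}
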